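# All Counterfactually Fair Predictors in Linear Models with a Partially Known Causal Graph, Hidden Confounders and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is only partially known, counterfactual fairness is usually secured by discarding every feature that might descend from the sensitive attribute. Zuo et al. (2022) left open how to use such features without enumerating graphs, and how to handle hidden confounders and selection bias. This paper solves both problems for linear Gaussian models. From the partially known graph we read off a set of *exposed* variables, and we construct one regression residual for each remaining variable. A predictor, linear or not, is counterfactually fair in every compatible model if and only if it is a function of these residuals. They can be computed in polynomial time, and their fairness does not depend on Gaussian noise. Once selection bias is possible, knowing that the sensitive attribute is a root node makes no further predictor fair. We also study relaxed fairness. When hidden confounders are allowed, the whole accuracy-fairness frontier has a closed form. When they are excluded, it is NP-hard to approximate, and so is the largest causal effect in a Markov equivalence class.

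## 1 Introduction

Predictions about people should not depend unfairly on a sensitive attribute $A$, such as sex or race. Counterfactual fairness [10] requires that an individual would have received the same prediction had $A$ been different. The requirement refers to a causal model, which data rarely determine. Without hidden variables, causal discovery and background knowledge yield a maximally oriented partially directed acyclic graph (MPDAG) [14]. With hidden confounders or a selected sample, discovery yields a partial ancestral graph (PAG) [21].

Zuo et al. [23] achieve fairness on an MPDAG by predicting from the definite non-descendants of $A$. Li et al. [11] carry this over to PAGs. The approach is safe, but it can discard every feature. If the model is known, descendants can be used after the effect of $A$ has been subtracted [10]. With a partially known graph, different members of the equivalence class call for different subtractions. With hidden variables, even one member allows a continuum of them. The conclusion of [23] poses both difficulties as future work.

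This raises the question: exactly which predictors are fair in every model that the available knowledge leaves possible? We answer it for linear Gaussian models. These are the standard setting in which the distribution does not identify the graph beyond its equivalence class. Our contributions are as follows.

- We give a necessary and sufficient criterion for counterfactual fairness on MPDAGs, on PAGs with confounding, and on PAGs with confounding and selection bias (Theorem 4.6). It covers every graph and needs no genericity condition beyond faithfulness.
- We compute a complete set of fair features in polynomial time (Algorithm 1). The Bayes predictor on these features is optimal among fair predictors.
- We show that the root node assumption, which removes the cost of graph uncertainty in [23], has no effect when selection bias is possible (Proposition 5.2).
- We determine the optimal relaxed predictor on every PAG (Theorem 5.3), and prove that the same problem on MPDAGs is NP-hard to approximate (Theorem 5.4).

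Appendix D compares these results with related work.

## 2 Background

### 2.1 Causal graphs and linear models

Let $V$ be a set of $p$ observed variables containing $A$. A *diagram* is a directed acyclic graph (DAG) on $V$, some hidden vertices, and a set $S$ of childless selection vertices. The data are always conditioned on $S$.

**MPDAGs.** An MPDAG $\mathcal G$ represents the set $[\mathcal G]$ of Markov equivalent DAGs that agree with some known edge directions. The *siblings* $sib(A)$ are the vertices joined to $A$ by an undirected edge, and $pa(A)$ denotes the parents of $A$ in $\mathcal G$.

**MAGs and PAGs.** A maximal ancestral graph (MAG) on $V$ encodes the d-separations of a diagram given $S$ [17]. A PAG $\mathcal P$ represents a Markov equivalence class $[\mathcal P]$ of MAGs. It shows a tail or an arrowhead where all members agree, and a circle elsewhere. The symbol $*$ stands for any mark.

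**Gaussian models.** A *Gaussian model* on $V$ and a set $H$ of hidden variables is a triple $(B,\Omega,K)$ with
$$X=BX+\varepsilon,\qquad \varepsilon\sim \mathcal N(0,\Omega),\qquad \Pr(\text{selected}\mid X)=\exp(-\tfrac12X^\top KX).$$
Here $B$ is acyclic, $\Omega$ is positive definite and $K$ is positive semidefinite. This includes linear Gaussian DAG models conditioned on selection variables being zero. The *observed covariance* is that of $X_V$ among selected individuals.

A *pattern* specifies which entries of $B$, $\Omega$ and $K$ may be nonzero. It permits an acyclic set of entries of $B$ and the diagonal of $\Omega$. It permits $K_{uu}$ and $K_{vv}$ whenever it permits $K_{uv}$. Its diagram has

- an edge $u\to v$ for each permitted $B_{vu}$;
- a hidden common parent of $u$ and $v$ for each permitted $\Omega_{uv}$ with $u\ne v$;
- a selection vertex with parent set $\{u,v\}$ for each permitted $K_{uv}$.

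### 2.2 Counterfactual fairness

The *effect vector* $\tau\in\mathbb R^V$ of a linear model is the restriction of $(I-B)^{-1}e_A$ to $V$. It lists the total effects of $A$, and $\tau_A=1$. An individual with observed values $x$ would have had the values $x+(a'-x_A)\tau$ had $A$ been $a'$. The definition of Kusner et al. therefore takes the following form.

**Definition 2.1 (Counterfactual fairness [10]).** A predictor $f$ on $\mathbb R^V$ is counterfactually fair in a Gaussian model if $f(x+t\tau)=f(x)$ for all $x$ and all $t\in\mathbb R$.

The values of $f$ may be probability distributions, so randomized predictors are included.

## 3 Problem formulation

We are given a positive definite covariance matrix $\Sigma$ and one of three kinds of knowledge. Each kind specifies the *admissible* diagrams.

- **(M) No hidden variables.** The diagram is a DAG in $[\mathcal G]$, and $\Sigma$ is faithful to these DAGs.
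- **(C) Confounding.** The diagram has no selection vertices, and its MAG is in $[\mathcal P]$.
- **(CS) Confounding and selection.** The MAG of the diagram is in $[\mathcal P]$.

A Gaussian model is *compatible* if it has observed covariance $\Sigma$ and fits a pattern whose diagram is admissible. We assume that one exists. The number of hidden variables is unrestricted in (C) and (CS).

Let $\mathcal E$ be the set of effect vectors of compatible models. A predictor is *definitely fair* if it is counterfactually fair in all of them. Two problems arise:

- identify all definitely fair predictors (Section 4);
- find the most accurate one, under exact or relaxed fairness (Section 5).

## 4 Identifiability of fair features

### 4.1 Graphical criterion

In a PAG, write $u\preceq v$ if $u=v$, or if there is a path from $u$ to $v$ on which no edge has an arrowhead at its end nearer to $u$. Put
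$$T(v)=\{u:u\preceq v\},\qquad [v]=\{u:u\preceq v\preceq u\}.$$
We call $[v]$ the *block* of $v$. The next definition adapts Zhang's visible edges [22].

**Definition 4.1 (Screened vertex).** A vertex $v$ is *screened* if $\mathcal P$ contains a path
$$d\ {*}\!\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k=A,\qquad k\ge1,$$
such that $d\neq v$, $d$ is not adjacent to $v$, and $q_i\preceq v$ for every $i$.

**Definition 4.2 (Exposed set).** The *exposed set* $N$ is defined as follows.

1. In (M), $N=\{A\}\cup sib(A)$.
2. In (C), and in (CS) when $\mathcal P$ has an arrowhead at $A$, the set $N$ consists of $A$ and its unscreened neighbours $v$ with $A\preceq v$. We call this the *local case*.
3. In (CS) when $\mathcal P$ has no arrowhead at $A$, the set $N$ consists of $[A]$ and all vertices adjacent to $[A]$. We call this the *selection case*.

**Definition 4.3 (Fair residuals).** For $v\notin N$, define a set $Z_v$ of regressors.

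- In (M), $Z_v=\emptyset$ if $v\in pa(A)$, and $Z_v=N\cup pa(A)$ otherwise.
- In (C) and (CS), $Z_v=\emptyset$ if $A\not\preceq v$, and $Z_v=(T(v)\setminus[v])\cup([v]\cap N)$ otherwise.

The *fair residuals* are $R=(R_v)_{v\notin N}$, where
$$R_v(x)=x_v-\mathbb E[X_v\mid X_{Z_v}=x_{Z_v}]$$
and the expectation is taken among selected individuals.

For Gaussian data, $R$ is a linear map determined by $\Sigma$ and the graph. The regressors of $v$ lie in $N$ or come earlier than $v$, where we order by blocks or, in (M), put $pa(A)$ first. Thus $x\mapsto(x_N,R(x))$ is unitriangular, and
$$\dim\ker R=|N|.\tag{1}$$

We first show that the residuals are fair. An *independent-noise model* on a diagram has linear equations with independent noises of any distribution. Each selection vertex is a binary variable that depends arbitrarily on its parents, and an individual is observed when all of them equal one. We assume that the observed variables are integrable.

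**Lemma 4.4.** Consider any independent-noise model on an admissible diagram, and fix $t$. Then $R(x+t\tau)=R(x)$ almost everywhere, for every measure dominated by both the observed law of $X_V$ and that of $X_V-t\tau$. Moreover, $R(\tau)=0$ in every compatible Gaussian model.

The domination condition only ensures that the regression functions are defined at both points. The lemma covers a binary sensitive attribute and non-Gaussian selection. Its proof is in Appendix B.2.

The next lemma shows that no further feature can be added.

**Lemma 4.5.** The span of $\mathcal E$ has dimension at least $|N|$. In (C) and (CS), there are also $\tau^0\in\mathcal E$ and linearly independent vectors $y_c$, for $c\in N\setminus\{A\}$, such that $(y_c)_A=0$ and $\tau^0+\lambda y_c\in\mathcal E$ for all $\lambda\ne-1$.

Its proof is in Appendix B.3. The two lemmas give the main result.

**Theorem 4.6.** In each of (M), (C) and (CS),
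$$\operatorname{span}\mathcal E=\ker R.$$
A predictor $f$ is definitely fair if and only if $f=g\circ R$ for some function $g$.

*Proof.* Lemma 4.4 gives $\operatorname{span}\mathcal E\subseteq\ker R$. Lemma 4.5 and (1) give equality. A function is invariant along every vector in $\mathcal E$ exactly when it is invariant under their span. It is invariant under $\ker R$ exactly when it factors through $R$. ∎

Appendix C illustrates the theorem.

### 4.2 Algorithm

**Algorithm 1: Finding a complete set of fair features**

*Input:* the setting, the graph, $A$ and $\Sigma$. *Output:* the residuals $R$.

1. If the graph is a PAG, compute $\preceq$ and the blocks by reachability.
2. In the local case, consider each neighbour $v$ of $A$ with $A\preceq v$. Search from $A$ along bidirected edges inside $T(v)$. Mark $v$ as screened if a reached vertex, possibly $A$, receives an arrowhead from a vertex other than $v$ that is not adjacent to $v$.
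3. Form $N$ and the sets $Z_v$.
4. Return $R_v(x)=x_v-\Sigma_{vZ_v}\Sigma_{Z_vZ_v}^{-1}x_{Z_v}$ for each $v\notin N$.

The graph operations take $O(p^3)$ time. The regressions take $O(p^4)$ arithmetic operations.

## 5 Optimal counterfactually fair prediction

### 5.1 General case

Let $Y$ be the outcome. Theorem 4.6 turns fair learning into unconstrained learning on $R(X)$.

**Corollary 5.1.** For any loss, a Bayes predictor of $Y$ from $R(X)$ is optimal among definitely fair predictors. For squared loss this is $\mathbb E[Y\mid R(X)]$. The definitely fair predictors coincide with those that are fair in the true model if and only if $N=\{A\}$.

An oracle that knows the true model has $p-1$ independent fair features. Partial knowledge therefore costs exactly $|N|-1$ features, however many descendants $A$ has.

Some vertices, such as the outcome itself, may be unavailable at prediction time. A predictor must then also be invariant along their coordinate directions. The complete features become the linear combinations of the $R_v$ that do not involve those vertices.

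### 5.2 Under the root node assumption

Suppose we also know that $A$ has no parent in the diagram, observed or hidden, and that some compatible model has this property.

**Proposition 5.2.** In (M) and (C), this knowledge identifies $\tau=\Sigma e_A/\Sigma_{AA}$. In (CS), it leaves the class of definitely fair predictors unchanged: they are still exactly the functions of $R$.

The first statement is elementary and parallels the root node finding of [23]. The second determines what that finding loses under selection bias, a concern raised by Fawkes et al. [6]. Appendix B.4 gives the proof and shows that the loss persists when $A$ is binary.

### 5.3 Relaxed fairness

The method FairRelax of [23] accepts some unfairness in return for accuracy. To quantify this exchange, define the *worst-case unfairness* of a real-valued predictor by
$$u(f)=\sup_{\tau\in\mathcal E}\ \sup_{x,\ t\neq0}\frac{|f(x+t\tau)-f(x)|}{|t|}.$$

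**Theorem 5.3.** In (C) and (CS), let $0\le\gamma<\infty$. Then $u(f)\le\gamma$ if and only if $f(x)=g(R(x),x_A)$ for a function $g$ that is $\gamma$-Lipschitz in its last argument.

Suppose also that $(X,Y)$ is jointly Gaussian. Put $\tilde A=X_A-\mathbb E[X_A\mid R]$ and $\beta=\operatorname{Cov}(Y,\tilde A)/\operatorname{Var}(\tilde A)$. The least mean squared error subject to $u(f)\le\gamma$ is
$$\operatorname{Var}(Y\mid R,X_A)+(|\beta|-\gamma)_+^2\operatorname{Var}(\tilde A).$$
It is attained by $\mathbb E[Y\mid R]+\operatorname{sign}(\beta)\min(|\beta|,\gamma)\,\tilde A$.

The formula is simple because, on a PAG, the effect of $A$ on a linear score is either identified or unbounded. On an MPDAG the set $\mathcal E$ is finite, and the size of each possible effect matters.

**Theorem 5.4.** Fix $\kappa>1$. In (M), restrict $\mathcal G$ to complete undirected graphs and $\Sigma$ to rational correlation matrices with condition number at most $\kappa$. For a given vertex $z$, let $\theta^*=\max_{\tau\in\mathcal E}|\tau_z|$. This is the worst-case unfairness of $f(x)=x_z$.

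1. For every $C>1$ there is a constant $\gamma>0$ such that distinguishing $\theta^*\le\gamma$ from $\theta^*\ge C\gamma$ is NP-hard.
2. For every $\eta\in(0,1)$, approximating $\theta^*$ within a factor $2^{p^{1-\eta}}$ is NP-hard.
3. For $Y=X_z$ and some constant $\gamma>0$, it is NP-hard to distinguish whether the least mean squared error subject to $u(f)\le\gamma$ is zero or at least $\gamma^2/\kappa$.

The number $\theta^*$ is the upper bound reported by the IDA method for causal effects [13]. By Theorem 4.6, whether it is zero can be decided in polynomial time. Theorems 5.3 and 5.4 are proved in Appendices B.5 and B.6.

## 6 Conclusion and discussion

In linear Gaussian models, one set of regression residuals contains everything that can be used with guaranteed counterfactual fairness. Graph uncertainty and hidden confounding cost at most one feature per neighbour of the sensitive attribute. When no arrowhead points into that attribute, selection bias extends the cost to its whole block and the neighbours of the block.

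The results have three limits. Linearity is essential to the proofs. Necessity is proved for Gaussian models in which $\Omega$ and $K$ are constrained only by definiteness and their zero patterns, as is usual for ancestral graphs, and a smaller model class could admit more fair predictors. Finally, the graph and the distribution are taken as given. Finite-sample guarantees and general background knowledge on PAGs are not treated here.

## Appendix A. Preliminaries

**Walks.** A walk is *open given $Z$* if all its colliders and none of its non-colliders lie in $Z$. In DAGs and ancestral graphs, separation is equivalent to the absence of an open walk. Every vertex on an open walk reaches $Z$ or an endpoint along edges that have a tail at their earlier end. In a DAG, the moralization criterion also gives the following rule.

**(W)** If a walk from $x$ to $y$ has no non-collider in $Z$, and all its colliders are ancestors of $Z\cup\{x,y\}$, then $x$ and $y$ are d-connected given $Z$.

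**MAGs.** In a MAG, an edge between $u$ and $v$ has no arrowhead at $u$ if $u$ is an ancestor of $v$. A vertex with an arrowhead meets no undirected edge. Nonadjacent vertices are not joined by a walk whose interior vertices are all colliders and ancestors of the endpoints.

### A.1 Existing results

**Theorem A.1 ([17, Section 4]).** The MAG of a diagram encodes exactly its d-separations on $V$ given $S$. Vertices $u,v$ are adjacent if and only if no observed set, together with $S$, separates them. Equivalently, they are joined by an *inducing path*: its observed and selection interior vertices are colliders, and its colliders are ancestors of $\{u,v\}\cup S$. The mark at $u$ is a tail if and only if $u$ is an ancestor of $\{v\}\cup S$.

Two consequences will be used. If the mark at $u$ is an arrowhead, every inducing path between $u$ and $v$ points into $u$. If an observed $u$ is an ancestor of an observed $v$ in the diagram, then $u\preceq v$.

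**Theorem A.2 ([17, Sections 7–8]).** Let $\mathcal M$ be a MAG. Let $U$ be a set of vertices without arrowheads that contains the ends of all undirected edges. A nondegenerate centred Gaussian law is Markov to $\mathcal M$ if and only if it has the following form:

- $X_U$ has a precision matrix $\Lambda$ whose off-diagonal support lies on the undirected edges;
- for $v\notin U$, $X_v=(BX)_v+\varepsilon_v$, with $B$ supported on the directed edges;
- $\varepsilon$ is independent of $X_U$, and the off-diagonal support of its covariance lies on the bidirected edges.

Every MAG, and in particular every DAG, has a faithful Gaussian law.

**Theorem A.3 ([21, Lemma A.1 and Section 4]).** Every PAG has the following properties.

1. If $a\ {*}\!\!\to b$ and the edge between $b$ and $c$ has a circle at $b$, then $a\ {*}\!\!\to c$. If moreover $a\to b$, the edge between $a$ and $c$ is not bidirected.
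2. The edges with two circles form a chordal graph. Orient them acyclically without unshielded colliders, and turn each edge with exactly one circle into the directed edge that keeps its other mark. The result is in $[\mathcal P]$. We call it a *canonical MAG*.
3. If some member of $[\mathcal P]$ has no undirected edge, every edge of $\mathcal P$ without an arrowhead has two circles.

**Theorem A.4 ([5, Theorem 1]).** Call $P\subseteq sib(A)$ *valid* if $P\cup pa(A)$ is the parent set of $A$ in some DAG in $[\mathcal G]$. Then $P$ is valid if and only if it is complete and no neighbour of $A$ outside $P\cup pa(A)$ has a directed edge into $P$.

Every sibling belongs to some valid set, by the completeness of Meek's rules [14].

## Appendix B. Detailed proofs

### B.1 Technical lemmas

Versions of the first lemma without selection are known [8, 12].

**Lemma B.1.** In any PAG:

(a) If $u\preceq v$, no edge between $u$ and $v$ has an arrowhead at $u$.

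(b) If $x\ {*}\!\!\to y$, then $x\ {*}\!\!\to y'$ for all $y'\in[y]$, and every edge inside $[y]$ has two circles. If $x\leftrightarrow y$, then $x'\leftrightarrow y'$ for all $x'\in[x]$ and $y'\in[y]$.

(c) A canonical MAG has the same bidirected edges as $\mathcal P$, and its new arrowheads lie on edges inside blocks. If $u\preceq v$, some vertex of $[u]$ is an ancestor of $v$ in it.

*Proof.* Observe first that if a vertex has an arrowhead in $\mathcal P$, every edge with a tail at that vertex is directed in every member of $[\mathcal P]$, and hence in $\mathcal P$.

(a) Take a counterexample with a shortest path $u=v_0,\dots,v_k=v$ witnessing $u\preceq v$. Then $k\ge2$. If every edge has a tail at its earlier end, the observation makes the path directed. This contradicts the arrowhead at $u$.

Otherwise let $j$ be the first index at which the edge from $v_j$ to $v_{j+1}$ has a circle at $v_j$. If $j=0$, Theorem A.3(1) gives $v_k\ {*}\!\!\to v_1$, a shorter counterexample. If $j>0$, then $v_{j-1}\to v_j$. The same theorem gives an edge from $v_{j-1}$ to $v_{j+1}$ with no arrowhead at $v_{j-1}$, which shortens the path.

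(b) By (a), a block is connected by edges without arrowheads. By the observation, such an edge has a circle at any end that carries an arrowhead from another edge. Theorem A.3(1) therefore propagates the arrowhead from $x$ through $[y]$. Now let $x\leftrightarrow y$. If the edge between $x$ and $y'$ had no arrowhead at $x$, then $x\preceq y'\preceq y$, contrary to (a). Apply the same argument to $[x]$.

(c) The first sentence follows from the construction. For the second, induct on the length of a path witnessing $u\preceq v$. If $v\in[u]$, take $v$. Otherwise let $w,w'$ be the first edge leaving $[u]$. By induction, some $w''\in[w']$ is an ancestor of $v$. The edge has an arrowhead at $w'$, since its ends lie in different blocks. By (a) and (b), $w\to w''$ in the canonical MAG. ∎

**Lemma B.2.** If $d,q_1,\dots,q_k$ witness that $v$ is screened, then none of them lies in $[v]$, and $d$ is adjacent to no vertex of $[v]$. Hence every vertex of $[v]$ is screened.

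*Proof.* If $q_1\in[v]$, Lemma B.1(b) makes $d$ adjacent to $v$. If $q_i\in[v]$ with $i>1$, then $q_{i-1}\preceq q_i$, contrary to Lemma B.1(a). An edge from $d$ with an arrowhead in $[v]$ would also make $d$ adjacent to $v$. Finally, if $d\in[v]$, or if $d$ is joined to $[v]$ in any other way, then $q_1\preceq v\preceq d$. This contradicts Lemma B.1(a). ∎

**The reference MAG.** In the local case, all edges inside $[A]$ have two circles, by Lemma B.1(b) or Theorem A.3(3). A chordal graph has an acyclic orientation without unshielded colliders in which a prescribed vertex is a source. We can thus fix a canonical MAG $\mathcal M_0$ in which $A$ has no new arrowhead and meets no undirected edge. In it, $A\to c$ for every $c\in N\setminus\{A\}$.

In the selection case, let $\mathcal M_0$ be any canonical MAG. By Lemma B.1(b), no vertex of $[A]$ has an arrowhead in $\mathcal P$. So every edge leaving $[A]$ is directed outward in $\mathcal M_0$.

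**Lemma B.3.** Fix a pattern.

(a) A rational identity in $(B,\Omega,K)$ holds for all Gaussian models of the pattern if it holds for those that are independent-noise models on its diagram.

(b) If the observed laws of the pattern are exactly the Gaussian laws Markov to a MAG $\mathcal M$, then the MAG of its diagram is Markov equivalent to $\mathcal M$.

*Proof.* (a) Suppose that $\Omega$ is strictly diagonally dominant, and that $K$ is so on its permitted rows. Each is then a sum of terms $w(e_u\pm e_v)(e_u\pm e_v)^\top$ and $we_ue_u^\top$ with $w\ge0$. The terms of $\Omega$ are realized by hidden parents and independent noises. Each term of $K$ gives a factor of the selection probability, realized by one selection vertex. These parameters form a nonempty open set, so the identity extends to all parameters.

(b) By (a), each d-separation given $S$ forces the corresponding partial covariance to vanish in all models of the pattern. Conversely, take a faithful Gaussian law on the whole diagram and condition on $X_S=0$. This gives a model of the pattern with no other independences. So the separations of the diagram are exactly the independences common to its observed laws. By Theorem A.2, the same is true of $\mathcal M$. ∎

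### B.2 Proof of Lemma 4.4

Let $\Delta$ be an admissible diagram. If $Z_v=\emptyset$, then $v$ is not a descendant of $A$ in $\Delta$. So $\tau_v=0$ and there is nothing to prove. From now on let $Z=Z_v\neq\emptyset$, so that $A\in Z$.

Form $\Delta^+$ by adding a vertex $F$, the edge $F\to A$, and an edge $F\to s$ for each selection vertex $s$ that descends from $A$.

**Lemma B.4.** In $\Delta^+$, the set $Z\cup S$ d-separates $F$ from $v$.

*Proof.* Suppose there is an open walk from $F$ to $v$. We may assume that it visits $F$ only once.

In (M), the walk starts $F\to A\leftarrow w$. The vertex $w$ is a non-collider in $Z$, a contradiction. In the other settings, let $\mathcal M$ be the MAG of $\Delta$ and put $J=[v]\setminus N$. Then $T(v)$ is the disjoint union of $Z$ and $J$.

**Case 1: the selection case, or the local case with $v$ unscreened.** Put $E=[A]$ in the selection case and $E=\{A\}$ in the local case. We claim that $E$ is not adjacent to $J$, and that in $\mathcal M_0$ every edge between $Z$ and $J$ is directed into $J$.

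Edges between $T(v)\setminus[v]$ and $[v]$ have an arrowhead in $\mathcal P$ at their end in $[v]$, and only there. They are therefore directed into $[v]$ in $\mathcal M_0$.

Suppose $[v]\neq[A]$. An edge from $E$ to $[v]$ would make $E$ adjacent to $v$ by Lemma B.1(b), and would put $v$ in $N$. So no such edge exists, $J=[v]$, and the claim holds.

Suppose $[v]=[A]$, which happens only in the local case. By Lemma B.2, no vertex of this block is screened, so $J$ contains no neighbour of $A$. An edge $b\to c$ with $b\in J$ and $c\in[A]\cap N$ would create an unshielded collider $A\to c\leftarrow b$ in $\mathcal M_0$. Its arrowheads would appear in $\mathcal P$, contrary to Lemma B.1(a). This proves the claim.

An open walk from $E$ to $J$ given $Z\setminus E$ in $\mathcal M_0$ would stay in $T(v)$. After trimming, its interior would lie in $Z\setminus E$, and its last interior vertex would be a non-collider. Hence $Z\setminus E$ separates $E$ from $J$ in $\mathcal M_0$. It follows that $(Z\setminus E)\cup S$ separates them in $\Delta$.

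Now return to the walk from $F$. If it starts $F\to A$, delete this edge. If it starts $F\to s$, take a directed path from $A$ to $s$, and let $w$ be its last observed vertex. All observed vertices on that path are ancestors of $S$, so consecutive ones are joined by undirected edges in $\mathcal M$. In particular we are in the selection case, and $w\in[A]$. Replace $F\to s$ by the part of the path from $w$ to $s$.

In either event, start the resulting walk at its last visit to $E$. It is open in $\Delta$ given $(Z\setminus E)\cup S$, a contradiction.

**Case 2: the local case with $v$ screened.** Let $d,q_1,\dots,q_k$ be the witness. By Lemma B.2, $J=[v]$ and every $q_i$ lies in $Z$. Since $A$ has an arrowhead, it is not an ancestor of $S$. So the walk starts $F\to A\leftarrow\cdots$. Stop it at its first vertex $b\in[v]$.

*Step 1: every observed vertex of the walk lies in $T(v)$.* Otherwise let $w$ be the first that does not, and let $w'\in T(v)$ be the preceding observed vertex. The segment between them has only hidden non-colliders and colliders in $S$. So $w$ and $w'$ are adjacent in $\mathcal M$. Since the walk is open, $w$ is an ancestor of $T(v)$ or of $S$. In the first case $w\in T(v)$. In the second, the edge has a tail at $w$, so $w\preceq w'$ and again $w\in T(v)$.

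It follows that all observed vertices before $b$ lie in $Z$ and are colliders.

*Step 2: $d$ and $b$ are connected given $Z'=(T(d)\cup T(b))\setminus\{d,b\}$.* Replace each edge of $d\ {*}\!\!\to q_1\leftrightarrow\cdots\leftrightarrow A$ by an inducing path in $\Delta$, and append the walk from $A$ to $b$. All non-colliders of the resulting walk are hidden. All its colliders are ancestors of $\{d\}\cup Z\cup S$. Since $Z\setminus\{d\}\subseteq Z'$, rule (W) shows that $d$ and $b$ are d-connected given $Z'\cup S$.

*Step 3: this contradicts maximality.* By Step 2, $\mathcal M_0$ has an open walk between $d$ and $b$ given $Z'$. It stays in $T(d)\cup T(b)$, so this set contains a collider path
$$d\ {*}\!\!\to u_1\leftrightarrow\cdots\leftrightarrow u_m\leftarrow\!\!{*}\ b.$$
Choose a shortest one. By Lemma B.2, $d$ and $b$ are not adjacent, so $m\ge1$.

All displayed arrowheads appear in $\mathcal P$. For $m=1$ this holds because the collider is unshielded. For $m\geq2$, the bidirected edges appear in $\mathcal P$ by Lemma B.1(c). If the first arrowhead were new, then $d\in[u_1]$, and Lemma B.1(b) would give $d\leftrightarrow u_2$ and a shorter path. The other end is symmetric.

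By Lemma B.1(c), each block $[u_i]$ contains an ancestor of $d$ or $b$ in $\mathcal M_0$. By Lemma B.1(b), replacing each $u_i$ by such a vertex leaves a collider walk. Its endpoints are nonadjacent and its interior vertices are their ancestors, which is impossible in a MAG. ∎

*Proof of Lemma 4.4.* Take an independent-noise model on $\Delta$ with variables $X$, and let $t\neq0$. In this paragraph, extend $\tau$ to the hidden variables. Let $F$ be independent of everything else and uniform on $\{0,-t\}$. Add $F$ to the equation of $A$, so that the variables become $X'=X+F\tau$. Let each selection vertex apply its original mechanism to $X'-F\tau$. This involves $F$ only for selection vertices that descend from $A$, so the new model has diagram $\Delta^+$. It selects exactly the same individuals as before.

Write $m(z)=\mathbb E[X_v\mid X_Z=z]$ among selected individuals. The conditional mean of $X'_v$ given $X'_Z=z$ is $m(z)$ when $F=0$. It is $m(z+t\tau_Z)-t\tau_v$ when $F=-t$. By Lemma B.4, these agree almost everywhere for every measure dominated by both laws. This is the identity $R_v(x+t\tau)=R_v(x)$.

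When the observed law is Gaussian, the identity says that $\tau_v-\Sigma_{vZ}\Sigma_{ZZ}^{-1}\tau_Z=0$. The left side is rational in $(B,\Omega,K)$. By Lemma B.3(a), it vanishes in every compatible Gaussian model. ∎

### B.3 Proof of Lemma 4.5

**Setting (M).** For a valid set $P$, let $r_P^\top X$ be the residual of $X_A$ on $X_{P\cup pa(A)}$. This is the noise of $A$ in a compatible model. That model has effect vector
$$\tau=\Sigma r_P/(r_P^\top\Sigma r_P).\tag{2}$$
By faithfulness, $r_P$ has support exactly $\{A\}\cup P\cup pa(A)$.

By Theorem A.4, the empty set is valid. A nonempty valid set stays valid when we remove a member that has no directed edge to another member. Such a member exists by acyclicity.

Let $w$ be supported on $N$ and orthogonal to every $r_P$. Taking $P=\emptyset$ gives $w_A=0$. If $w\ne0$, take a smallest valid set $P$ that meets the support of $w$. By the removal property, it meets the support in exactly one vertex. Then $w^\top r_P\ne0$, a contradiction. So the restrictions of the $r_P$ to $N$ span $\mathbb R^N$, and (2) gives the dimension bound.

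In the other settings, the dimension bound follows from the second assertion of the lemma, because $\tau^0_A=1$ and $(y_c)_A=0$.

**The local case.** Represent $\Sigma$ on $\mathcal M_0$ by $(B_0,\Omega,\Lambda)$ as in Theorem A.2, with $U$ the set of ends of undirected edges. Then $A\notin U$, and $U=\emptyset$ in (C). To obtain a Gaussian model, give $X_U$ the population law $\mathcal N(0,\sigma^2I)$ and set $K_{UU}=\Lambda-\sigma^{-2}I$, with $\sigma$ large. By Lemma B.3(b), this model is compatible. Put
$$\tau^0=(I-B_0)^{-1}e_A,\qquad y_c=(I-B_0)^{-1}e_c .$$
The vectors $y_c$ are independent, and $(y_c)_A=0$ because $A\to c$.

Fix $c\in N\setminus\{A\}$. Let $Q$ be the set of vertices reachable from $A$ in $\mathcal M_0$ by bidirected paths that stay among the parents of $c$. It contains $A$.

*Every vertex $u$ with an edge $u\ {*}\!\!\to q\in Q$ is adjacent to $c$.* We have $u\neq c$, since $q\to c$. Suppose $u$ is not adjacent to $c$. Then $u\notin Q$, and $\mathcal M_0$ contains a path $u\ {*}\!\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k=A$ with every $q_i\preceq c$. If its first arrowhead appears in $\mathcal P$, then $c$ is screened. If not, then $u\in[q_1]$, and $k\ge2$ because $A$ has no new arrowhead. Lemma B.1(b) gives $u\leftrightarrow q_2$, so $c$ is again screened. Both conclusions contradict $c\in N$.

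Because $\mathcal M_0$ is ancestral, two facts follow. Every parent of a vertex in $Q$ is a parent of $c$. If $u\notin Q$ and $u\leftrightarrow q\in Q$, then $u\leftrightarrow c$: the edge $u\to c$ would put $u$ in $Q$, and $c\to u$ would make $q$ an ancestor of $u$.

Define
$$\rho=\sum_{q\in Q}(\Omega_{QQ}^{-1})_{Aq}\,\varepsilon_q .$$
By the first fact, $\rho$ is a linear function of the parents of $c$. Its covariance with $\varepsilon_A$ is one, and its covariance with $\varepsilon_q$ is zero for $q\in Q\setminus\{A\}$. By the second fact, for $u\notin Q$ it can be correlated with $\varepsilon_u$ only if $u\leftrightarrow c$.

For any $\mu\in\mathbb R$, rewrite the equation of $c$ as
$$X_c=(B_0X)_c+\mu\rho+\varepsilon'_c,\qquad\varepsilon'_c=\varepsilon_c-\mu\rho .$$
The observed law is unchanged. The new model fits the old pattern with the one additional entry $\Omega_{Ac}$.

Conversely, take any model of this enlarged pattern. The same rewriting with $\mu=\Omega_{Ac}$ makes that entry zero and returns to the old pattern. So both patterns have the same observed laws, and the enlarged diagram is admissible by Lemma B.3(b).

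The new effect vector $\tau$ satisfies $((I-B_0)\tau)_u=\mathbf 1\{u=A\}$ for $u\ne c$. Consequently $((I-B_0)\tau)_c=\mu(\Omega_{QQ}^{-1})_{AA}$, and
$$\tau=\tau^0+\mu(\Omega_{QQ}^{-1})_{AA}\,y_c .$$
Since $(\Omega_{QQ}^{-1})_{AA}>0$, every multiple of $y_c$ occurs.

**The selection case.** Obtain $\mathcal M_1$ from $\mathcal M_0$ by making every edge inside $[A]$ undirected. This graph is ancestral, because all edges leaving $[A]$ point outward. We check that it is Markov equivalent to $\mathcal M_0$, using that $\mathcal M_0$ has no unshielded collider in $[A]$.

On an open walk in $\mathcal M_0$, a collider in $[A]$ has equal or adjacent neighbours in $[A]$, and neither is a collider. Skipping all such colliders gives an open walk in $\mathcal M_1$. On an open walk in $\mathcal M_1$, replace each maximal segment inside $[A]$ by a shortest path among its vertices with the same ends. Such a path is chordless, so it has no collider in $\mathcal M_0$, and the walk is open there. Thus $\mathcal M_1\in[\mathcal P]$.

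Represent $\Sigma$ on $\mathcal M_1$ by $(B_1,\Omega,\Lambda)$, with $U\supseteq[A]$ the set of all vertices without arrowheads. Let $\xi\in\mathbb R^V$ be supported on $N$, with $\xi_A=1$ and $\xi_u\neq0$ for all $u\in[A]$. We build a compatible model with effect vector $(I-B_1)^{-1}\xi$.

1. Direct a spanning tree of $[A]$ away from $A$. Give each tree edge $u\to w$ the coefficient $\xi_w/\xi_u$. Call the coefficient matrix $B_{\rm tr}$.
2. For each $c\in N\setminus[A]$, choose a parent $\pi(c)\in[A]$ and add a hidden root $h_c$. Let $H$ be the set of these roots, and put $\lambda_c=-\xi_c/\xi_{\pi(c)}$. Give the vertices of $U\cup H$ independent noises of variance $\sigma^2$.
3. Keep the equations of $\mathcal M_1$ outside $U$, except that for $c\in N\setminus[A]$,
$$X_c=(B_1X)_c-\lambda_cX_{\pi(c)}+X_{h_c}+\varepsilon_c' .$$
The noises outside $U\cup H$ have covariance $\Omega-\delta\sum_ce_ce_c^\top$, which is positive definite for small $\delta>0$.
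4. Define $K$, supported on $U\cup H$, by
$$x^\top Kx=x_U^\top\Lambda x_U+\delta^{-1}\sum_c(x_{h_c}-\lambda_cx_{\pi(c)})^2-\sigma^{-2}\|(I-B_{\rm tr})x_{U\cup H}\|^2 .$$
The first two terms form a positive definite form on $U\cup H$. So $K$ is positive semidefinite for large $\sigma$.

The last term of $K$ cancels the population precision of $X_{U\cup H}$. Among selected individuals, $X_U$ therefore has precision $\Lambda$. The variables $X_{h_c}-\lambda_cX_{\pi(c)}$ have variance $\delta$ and are independent of each other, of $X_U$ and of the remaining noises. The observed covariance is thus $\Sigma$.

Next consider any model with this pattern. After selection, the precision of $X_{U\cup H}$ has its off-diagonal support on the undirected edges and the pairs $\{\pi(c),h_c\}$. Each $X_{h_c}$ is then a multiple of $X_{\pi(c)}$ plus an independent noise. Eliminating $H$ changes only the diagonal of the precision of $X_U$, and gives the form in Theorem A.2 for $\mathcal M_1$. The construction above also produces every Gaussian law Markov to $\mathcal M_1$. By Lemma B.3(b), the model is compatible.

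Its effect vector agrees with $\xi$ on $U$, and $A$ has no effect on $H$. For $c\in N\setminus[A]$ we get $((I-B_1)\tau)_c=-\lambda_c\xi_{\pi(c)}=\xi_c$. The other coordinates of $(I-B_1)\tau$ outside $U$ vanish. Hence $\tau=(I-B_1)^{-1}\xi$.

Finally take $\tau^0=(I-B_1)^{-1}\mathbf 1_{[A]}$ and $y_c=(I-B_1)^{-1}e_c$. The vector $\xi=\mathbf 1_{[A]}+\lambda e_c$ is allowed whenever $\lambda\ne-1$. Also $(y_c)_A=0$, because row $A$ of $B_1$ is zero. ∎

### B.4 Proof of Proposition 5.2

Without selection, a root $A$ is independent of all other noises. So $\operatorname{Cov}(X_V,X_A)=\tau\,\Sigma_{AA}$.

In (CS), no inducing path points into a root. So $\mathcal P$ has no arrowhead at $A$, and we are in the selection case. Every model built for that case in Appendix B.3 has $A$ as a root. The effect vectors of the models with this property therefore still span $\ker R$. ∎

**A binary attribute.** Suppose that $A\in\{0,1\}$, and that the other variables have, given $A$, their conditional law under $\mathcal N(0,\Sigma)$. In the models just mentioned, changing the population law of the root $A$ does not change this conditional law among selected individuals. A suitable two-point law for $A$ thus reproduces the data.

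Fairness in these models requires $f(x+\tau^0+\lambda y_c)=f(x)$ for $x_A=0$ and $\lambda\neq-1$. So on $\{x_A=1\}$, the predictor is invariant along every $y_c$ and equals $g\circ R$ for some $g$. The identity $f(x)=f(x+\tau^0)$ gives $f=g\circ R$ on $\{x_A=0\}$ as well.

### B.5 Proof of Theorem 5.3

A shift by $t\tau$ with $\tau\in\mathcal E$ fixes $R$ and changes $x_A$ by $t$. So every predictor of the stated form has $u(f)\le\gamma$.

Conversely, let $u(f)\le\gamma$ and fix $s\in\mathbb R$. For small $t>0$, write
$$sy_c=t\,(\tau^0+(s/t)y_c)-t\,\tau^0 .$$
Both directions lie in $\mathcal E$ by Lemma 4.5. Hence $|f(x+sy_c)-f(x)|\le2\gamma t$, and letting $t\to0$ shows that $f$ is invariant along $y_c$. By Theorem 4.6 and (1), the $y_c$ span $\{y\in\ker R:y_A=0\}$. So $f$ is a function of $(R,x_A)$. Moving along $\tau^0$ gives the Lipschitz bound.

For the risk, we use an elementary inequality. If $|h(s)-h(s')|\ge b|s-s'|$ for all $s,s'$, then comparing a random variable $\zeta$ with an independent copy gives
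$$\mathbb E\,h(\zeta)^2\ge b^2\operatorname{Var}(\zeta).\tag{3}$$
Now $\tilde A$ is independent of $R$, and $\mathbb E[Y\mid R,X_A]=\mathbb E[Y\mid R]+\beta\tilde A$. For fixed $R$, the difference between this function and $f$ satisfies the hypothesis of (3) in the variable $\tilde A$, with $b=(|\beta|-\gamma)_+$. This gives the lower bound, and the stated predictor attains it. ∎

### B.6 Proof of Theorem 5.4

**The source problem.** For a 3-regular graph on $n$ vertices, let $\mu$ be the size of a maximum cut divided by $n$. There are constants $0<\mu_0<\mu_1$ such that distinguishing $\mu\le\mu_0$ from $\mu\ge\mu_1$ is NP-hard [2]. By taking disjoint copies, we may assume that $n$ is a square.

Following [1], let $G$ be the $3n\times n$ matrix with a row $e_u-e_v$ for each ordered pair of adjacent vertices. The largest absolute sum of a submatrix is $n\mu$. Since $G^\top G$ is twice the Laplacian, $\|G\|\le\sqrt{12}$.

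**The covariance.** Create *spine* vertices $z_0=A,z_1,\dots,z_k=z$. For $j=1,\dots,k$, create a *gadget* with one vertex for each row and each column of $G$. Thus $p=k(4n+1)+1$. Define a symmetric matrix $W$ whose only nonzero entries are:

- $n^{-1/2}$ between $z_{j-1}$ and each column vertex of gadget $j$;
- the entries of $G$ between the row and column vertices of each gadget;
- $n^{-1/2}$ between each row vertex of gadget $j$ and $z_j$.

Then $\|W\|\le1+\sqrt{12}+\sqrt3<7$. Put $\Sigma=I+\epsilon W$, where the rational constant $\epsilon\le1/10$ is fixed below. The eigenvalues of $\Sigma$, of its principal submatrices and of their Schur complements lie in $[1-7\epsilon,1+7\epsilon]$.

**The possible effects.** In a complete graph, every set $P\subseteq V\setminus\{A\}$ is a possible parent set of $A$. By (2), the effect on $z_k$ is zero if $z_k\in P$. Otherwise it is
$$\theta_P=\operatorname{Cov}(X_{z_0},X_{z_k}\mid X_P)/\operatorname{Var}(X_{z_0}\mid X_P).$$

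Condition first on the gadget vertices in $P$. Distinct gadgets are uncorrelated, so the conditional covariance $\Gamma$ of the spine is tridiagonal. Let $W_j$ be the restriction of $W$ to the chosen vertices of gadget $j$. Let $a_j$ and $b_j$ be $n^{-1/2}$ times the indicators of its chosen columns and rows. Then
$$t_j:=\Gamma_{j-1,j}=-\epsilon^2a_j^\top(I+\epsilon W_j)^{-1}b_j .$$
Expand the inverse as a power series. Even powers contribute nothing, since the gadget is bipartite. Using $\|W_j\|\le4$ and $\|a_j\|\|b_j\|\le\sqrt3$, we obtain
$$\left|\epsilon^{-3}t_j-a_j^\top W_jb_j\right|\le\frac{64\sqrt3\,\epsilon^2}{1-16\epsilon^2}\le200\epsilon^2 .$$
The maximum of $|a_j^\top W_jb_j|$ over the choices in gadget $j$ is $\mu$. The choices in different gadgets can be made independently.

If $P$ omits an interior spine vertex, tridiagonality gives $\theta_P=0$. Otherwise
$$|\theta_P|=\frac{|t_1\cdots t_k|}{\det\Gamma_{\rm int}\cdot\operatorname{Var}(X_{z_0}\mid X_P)},$$
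where $\Gamma_{\rm int}$ is the submatrix on $z_1,\dots,z_{k-1}$. The denominator lies between $(1-7\epsilon)^k$ and $(1+7\epsilon)^k$.

Fix $\epsilon$ so small that $(1+7\epsilon)/(1-7\epsilon)<\kappa$ and
$$\alpha_1:=\frac{\epsilon^3(\mu_1-200\epsilon^2)}{1+7\epsilon}>\alpha_0:=\frac{\epsilon^3(\mu_0+200\epsilon^2)}{1-7\epsilon}.$$
Then $\mu\ge\mu_1$ implies $\theta^*\ge\alpha_1^k$, and $\mu\le\mu_0$ implies $\theta^*\le\alpha_0^k$.

**Faithfulness.** Replace $\Sigma$ by $\Sigma+\delta(\mathbf 1\mathbf 1^\top-I)$. For distinct $i,j\notin Z$, the minor with rows $\{i\}\cup Z$ and columns $\{j\}\cup Z$ is a polynomial in $\delta$ with leading coefficient $\pm1$. After clearing denominators, its coefficients are integers of size at most $2^{\operatorname{poly}(p)}$, uniformly in $i,j,Z$. By Cauchy's root bound, an explicit $\delta=2^{-\operatorname{poly}(p)}$ makes all these minors nonzero. The matrix is then faithful to the complete graph.

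Each $\theta_P$ changes by $O(p\delta)$, because the matrices involved are uniformly well conditioned. We can therefore choose such a $\delta$ so that the condition number stays below $\kappa$ and the two cases become
$$\theta^*\ge\alpha_1^k/2\qquad\text{and}\qquad\theta^*\le2\alpha_0^k .$$

**The three claims.** For claim 1, take a constant $k$ with $(\alpha_1/\alpha_0)^k\ge4C$, and put $\gamma=2\alpha_0^k$.

For claim 2, take $k=n^{\lceil1/\eta\rceil}$. Then $p^{1-\eta}=o(k)$, so the gap exceeds $2^{2p^{1-\eta}}$ for large $n$.

For claim 3, use claim 1 with $C=2$. If $\theta^*\le\gamma$, the predictor $x_z$ is feasible and has zero error. If $\theta^*\ge2\gamma$, choose a model attaining $\theta^*$ and write $X=X'+\varepsilon_A\tau$, with $\varepsilon_A$ independent of $X'$. Along $\tau$, the function $x_z-f(x)$ changes at rate at least $\gamma$ for every feasible $f$. Also $\operatorname{Var}(\varepsilon_A)\ge\lambda_{\min}(\Sigma)\ge1/\kappa$. By (3), the error is at least $\gamma^2/\kappa$. ∎

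## Appendix C. An illustrative example for Theorem 4.6

Each true DAG below contains a chain $X_1\to\cdots\to X_n$, and only its equivalence class is known. The table counts the features available to each approach.

| Other edges | Definite non-descendants | (M) | (C) | (CS) | Oracle |
|---|---|---|---|---|---|
| $A\to X_1$ | $0$ | $n-1$ | $n-1$ | $0$ | $n$ |
| $A\to X_1\leftarrow W$ | $1$ | $n+1$ | $n$ | $n$ | $n+1$ |
| $W_1\to A\leftarrow W_2$, $A\to X_1$ | $2$ | $n+2$ | $n+2$ | $n+2$ | $n+2$ |

In the first row no edge is oriented, so feature selection keeps nothing. Yet $N=\{A,X_1\}$ in (M) and (C), and only one oracle feature is lost. In (CS), the block $[A]$ is all of $V$. Only constant predictors are then definitely fair, even if $A$ is known to be a root.

In the second row, the collider at $X_1$ confines the block to $[A]=\{A\}$, so selection costs nothing beyond confounding. In the third row $X_1$ is screened, and the oracle is matched in all three settings.

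## Appendix D. Additional related work

**Fairness under model uncertainty.** The closest works are [23] and [11], which give sufficient conditions by selecting non-descendants. Predicting from residuals of a known model is due to Kusner et al. [10]. Russell et al. [18] impose approximate fairness over a finite list of models. Kilbertus et al. [9] study sensitivity to confounding for a given graph, and Valério et al. [20] audit a predictor by enumerating equivalent DAGs. Zuo et al. [24] and Chikahara [4] treat the weaker interventional notion on partially known graphs. To our knowledge, none of these works characterizes the predictors that are fair throughout an equivalence class.

**Identification.** Park and Lee [15] give complete nonparametric counterfactual identification on PAGs without selection. Chen and Mooij [3] treat interventional identification with selection. Theorem 4.6 concerns the case in which the counterfactual is generally not identified, and determines everything that all its possible values preserve. Methods for bounding effects on MPDAGs enumerate possibilities and take exponential time in the worst case [5, 7, 13]. Theorem 5.4 shows that no polynomial-time method can approximate the largest effect unless P = NP.

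**Proof ideas.** Visible edges, and the fact that an invisible edge can be confounded without changing the MAG, are due to Zhang [22]. MAGs with no new arrowheads at the treatment appear in [12, 16]. Blocks extend the buckets of [8]. The vertex $F$ in Appendix B.2 is a variant of the usual intervention variable [19], with extra edges that keep the selected population fixed. The matrix $G$ in Appendix B.6 comes from the cut-norm reduction of Alon and Naor [1].
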